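# Replicated Components in Networks of Finite State Machines: Bisimulation Cutoffs Are Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pola, Pezzuti, De Santis and Di Benedetto reduce a network of nondeterministic Finite State Machines (FSMs) by keeping one component from each class of bisimilar ones. This preserves critical observability, but not the network up to bisimulation. We ask how many copies must be kept for the latter purpose. The answer is the *replication index* of an FSM, the least $k$ for which $k$ and $k+1$ synchronized copies are bisimilar. We show that finiteness of the index is undecidable and that its finite values have no computable bound. Both results hold already for FSMs with one label and no critical states. Equivalently, it is undecidable whether two distinct direct powers of a finite rooted directed graph are bisimilar. The proof builds, from a counter program, an FSM whose index is exactly the least input that the program does not accept. When bisimulation is weakened to ready simulation equivalence, we show that the index becomes computable.

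## 1. Introduction

Large networks of discrete event systems often contain many components with the same behavior. Their composition grows exponentially with the number of components, so it pays to discard duplicates before composing. Pola, Pezzuti, De Santis and Di Benedetto [13] do this for networks of FSMs with critical states. They keep one representative from each class of bisimilar components, and prove that critical observability and critical observers are preserved.

Other properties can be lost. Two copies of a nondeterministic FSM may resolve a choice differently, and Example 4.4 of [13] gives an FSM $M$ that is not bisimilar to $M\|M$. In this paper we address the question which that example leaves behind: *if one copy is not enough, how many are?*

We call this number the replication index of $M$. Keeping that many copies preserves every network up to bisimulation, and no smaller number does. The setting looks tame. The copies have no leader and no identities, they exchange no data, and they all read the same labels. For population control [4] and for explorability of automata on finite words [7], which concern the same products, finite cutoffs are at most doubly exponential.

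Our main result, Theorem 3.7, is that it is undecidable whether the replication index is finite, and that no computable bound holds when it is. This is true for FSMs with one label and no critical states, which are trivially critically observable. It is also true for FSMs with critical states in which every label is always enabled. We then give a positive counterpart, Theorem 4.3: the number of copies needed to preserve ready simulation equivalence is computable for every FSM.

Section 2 introduces the index and characterizes its finiteness. Section 3 proves that it is not computable, and Section 4 treats ready simulation. Section 5 revisits the biological network of [13]. Earlier work is compared with ours in Section 6.

## 2. Networks of Finite State Machines and the replication index

We fix notation in Subsection 2.1, recall networks in Subsection 2.2, and define the index in Subsection 2.3.

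### 2.1. Notation and preliminaries

We write $[n;m]$ for the set of integers from $n$ to $m$. A *monomial* over a finite set of *atoms* is a finite multiset of atoms, written as a commutative product. The empty monomial is $1$. The degree $\deg u$ counts the atoms of $u$ with multiplicity, and the *support* of $u$ is the set of atoms dividing it. Sets of monomials are multiplied elementwise.

### 2.2. Networks of Finite State Machines

An FSM is a tuple $M=(X,X^0,\Sigma,\delta,C)$. It has a finite set of states $X$, a nonempty set of initial states $X^0$, a finite set of labels $\Sigma$, a transition map $\delta:X\times\Sigma\to2^X$, and a set of critical states $C\subseteq X$. All states are assumed accessible. A state $x$ *refuses* $\sigma$ if $\delta(x,\sigma)=\varnothing$.

In the parallel composition $M_1\|M_2$ of [13], shared labels are executed jointly and private labels separately. A pair of states is critical when at least one of its entries is, and only the accessible part is retained. The composition of a network $\mathcal N$ is denoted by $\mathbf M(\mathcal N)$. We write $M^k$ for the composition of $k$ copies of $M$. The copies share all their labels, so each of them moves at every step.

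A *bisimulation* is a relation in which related states are both critical or both noncritical, and each transition of either state is matched by an equally labeled transition of the other, with related targets. Bisimilarity of states is denoted by $\sim$. For FSMs with the same labels, $M_1\cong M_2$ means that every initial state of either is bisimilar to an initial state of the other. This equivalence is a congruence for $\|$.

Let $u\sim_0v$ mean that $u$ and $v$ agree on criticality. Let $u\sim_{d+1}v$ mean that, in addition, their transitions can be matched with targets related by $\sim_d$. On finitely branching systems, $\sim$ is the intersection of the relations $\sim_d$ [10].

**Remark 2.1.** Definition 4.1 of [13] leaves the matching of initial states implicit, and asks that related states be both initial or both noninitial. The FSMs of Example 2.4 and Section 3 have a single initial state with no incoming transition, and so do their powers. For them this extra requirement makes no difference.

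Monomials give a convenient description of powers. A *table* assigns to each atom $\alpha$ and label $\sigma$ a finite set $\Delta(\alpha,\sigma)$ of monomials, and may declare some atoms critical. It defines a transition system on all monomials by
$$\Delta(1,\sigma)=\{1\},\qquad \Delta(uv,\sigma)=\Delta(u,\sigma)\,\Delta(v,\sigma).$$
A monomial is critical if it contains a critical atom. By induction on $d$, multiplication preserves each $\sim_d$, and hence it preserves $\sim$.

An FSM is a table whose atoms are its states, and the state $(x_1,\dots,x_k)$ of $M^k$ is bisimilar to $x_1\cdots x_k$. Conversely, suppose that only finitely many monomials of a table are reachable from $u_0$. They form an FSM $M$ with initial state $u_0$, which we call the FSM *generated* by $u_0$. A tuple of its states is again bisimilar to their product, so
$$M^k\cong M^l\iff u_0^k\sim u_0^l. \tag{2.1}$$

### 2.3. The replication index

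**Definition 2.2.** The *replication index* $\iota(M)$ is the least $k\ge1$ such that $M^k\cong M^{k+1}$. It is $\infty$ if there is no such $k$.

By congruence, $M^l\cong M^{\iota(M)}$ for every $l\ge\iota(M)$. Applying this to each class of components gives the following reduction.

**Proposition 2.3.** *Let the classes of bisimilar FSMs in a network $\mathcal N$ have sizes $n_j$ and representatives $M_j$. Let $\mathcal N'$ keep $\min\{n_j,\iota(M_j)\}$ members of the $j$-th class. Then $\mathbf M(\mathcal N')\cong\mathbf M(\mathcal N)$.*

No number $k<\iota(M)$ works for all networks, as the network of $k+1$ copies of $M$ shows.

**Example 2.4.** Let $M$ have initial state $0$, no critical states, and only the transitions $\delta(0,a)=\{1,2\}$ and $\delta(1,b)=\delta(2,c)=\{3\}$. For every $k\ge2$, the $a$-successors of the initial state of $M^k$ are, up to bisimilarity, $1$, $2$ and a deadlock. For $k=1$ the deadlock is missing. Hence $\iota(M)=2$.

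Theorem 4.3 of [13] asserts that one copy suffices when there are no critical states. The example shows that this fails for nondeterministic FSMs. The results of [13] on critical observability do not depend on that theorem.

**Example 2.5.** Take one label, initial state $0$, transitions $\delta(0)=\{0,1\}$ and $\delta(1)=\delta(2)=\{2\}$, and $C=\{1\}$. A run of $M^k$ can be critical at $k$ instants, but not at $k+1$. Hence $\iota(M)=\infty$.

At any bounded depth, large powers cannot be told apart.

**Lemma 2.6.** *Let $n=|X|$. If $l,l'\ge n^d$, then $x^l\sim_dx^{l'}$ for every $x\in X$. If $l,l'\ge n^{d+1}$, then every initial state of $M^l$ is related by $\sim_d$ to an initial state of $M^{l'}$.*

*Proof.* The first claim is clear for $d=0$. Assume it for $d$, let $l,l'\ge n^{d+1}$, and let $v$ be a monomial of degree $l$ over a set $Y\subseteq X$. Some atom $y$ has exponent at least $n^d$ in $v$. Lower to $n^d$ all exponents that exceed it, which leaves degree at most $n^{d+1}$. Then raise the exponent of $y$ until the degree is $l'$. The result is a monomial over $Y$ related to $v$ by $\sim_d$. Taking $Y=\delta(x,\sigma)$ proves the first claim for $d+1$. Taking $Y=X^0$ proves the second claim for $d$. ∎

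**Proposition 2.7.** *For an FSM $M$, these conditions are equivalent:*

*(i) $\iota(M)<\infty$;*

*(ii) two distinct powers of $M$ are bisimilar;*

*(iii) the states of all powers of $M$ fall into finitely many bisimilarity classes;*

*(iv) there is $K\ge1$ such that $x^K\sim x^{K+1}$ for all $x\in X$.*

*Proof.* (i)⇒(iii). Every state of $M^l$ is accessible, so it is bisimilar to a state of $M^{\min\{l,\iota(M)\}}$.

(iii)⇒(ii). Up to $\cong$, a power is determined by the set of classes of its initial states.

(ii)⇒(i). Suppose that $M^k\cong M^{k+p}$ with $p\ge1$. Then $M^k\cong M^{k+jp}$ and $M^{k+1}\cong M^{k+1+jp}$ for all $j$. Taking $j$ large in Lemma 2.6, we see that the initial states of $M^k$ and $M^{k+1}$ match up to $\sim_d$ for every $d$. As these FSMs are finite, $M^k\cong M^{k+1}$.

(iii)⇒(iv). The tuple $(x,\dots,x)$ is accessible in each power, so $x^k\sim x^{k+p}$ for some $k,p\ge1$. The preceding argument gives $x^k\sim x^{k+1}$. Choose such a $k$ for each $x$, and let $K$ be the largest.

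(iv)⇒(iii). Every monomial is bisimilar to one whose exponents are at most $K$. ∎

## 3. Uncomputability of the replication index

We first encode halting as the existence of an input that a counter program does not accept. We then realize the least such input as a replication index. Finally, we eliminate the labels.

### 3.1. Counter programs

A *counter program* $P$ has a finite set $Q$ of control states, an initial control state $q_0$, registers $0,\dots,\rho$, and a finite set $T$ of instructions. Some instructions are declared *accepting*. An instruction has the form
$$t=(q,Z,i,j,q'),\qquad q,q'\in Q,\quad Z\subseteq[0;\rho],\quad i,j\in[0;\rho].$$
A configuration consists of a control state and a vector $\nu$ giving the number of tokens in each register. Instruction $t$ is enabled when the control state is $q$, all registers in $Z$ are empty, and register $i$ is nonempty. It moves one token from $i$ to $j$ and changes the control state to $q'$. We allow $i=j$.

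For $n\ge1$, put $\gamma_n=(q_0,(n,0,\dots,0))$. The program *accepts* $n$ if an accepting instruction is enabled at some configuration reachable from $\gamma_n$. Let $\kappa(P)$ be the least $n\ge1$ that is not accepted, or $\infty$ if all are accepted.

**Lemma 3.1.** *From a deterministic two-counter machine one can compute a counter program $P$ such that $\kappa(P)<\infty$ if and only if the machine halts when started with empty counters.*

*Proof.* Use the control states of the machine and registers $0,1,2,3$, where $1$ and $2$ hold the counters. A move from $q$ to $q'$ becomes

- $(q,\varnothing,0,i,q')$ if it increments counter $i$;
- $(q,\varnothing,i,3,q')$ if it finds counter $i$ nonzero and decrements it;
- $(q,\{i\},0,3,q')$ if it finds counter $i$ equal to zero.

Add the accepting instructions $(q,\{0\},l,l,q)$ for $q\in Q$ and $l\in[1;3]$.

The program follows the run of the machine, paying one token from register $0$ for each move of the first or third kind. It accepts $n$ exactly when the run contains at least $n$ paid moves. Decrements never outnumber increments, so the run has infinitely many paid moves exactly when it is infinite. ∎

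### 3.2. An FSM with prescribed index

Fix a counter program $P$. We define a table with labels $T\cup\{s,a_1,a_2\}$ and no critical atoms. Its atoms are $z,h,y_1,y_2$ and the *places*
$$\bot,\qquad [q,l],\qquad \overline{[q,l]}\qquad(q\in Q,\ l\in[0;\rho]).$$
Put $p_0=[q_0,0]$ and $\bar p_0=\overline{[q_0,0]}$. The rules are:

- **(R1)** $\Delta(y_i,a_i)=\varnothing$ for $i=1,2$.
- **(R2)** $\Delta(h,s)=\{1,y_1,y_2\}$.
- **(R3)** $\Delta(z,s)=\{p_0\}\ \cup\ \{1,\bar p_0,\bot\}\cdot\{1,y_1,y_2,y_1y_2\}$.
- **(R4)** For every place $p$ and every $t\in T$, the set $\Delta(p,t)$ contains the *jumps* $h^2$, $p'h^2$ and $p'zh^2$, for all places $p'$.
- **(R5)** For $t=(q,Z,i,j,q')$ and $l\notin Z$, the set $\Delta([q,l],t)$ also contains $[q',l]\,z$. If $l=i$, it contains $[q',j]\,h$ as well. When $t$ is not accepting, the same holds with all places barred.

The sets $\Delta(p,t)$ have no further elements. Every entry not mentioned above equals $\{1\}$.

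Each monomial factors uniquely as $v\,z^mh^r\,y$, where $v$ is a product of places and $y$ is a monomial in $y_1,y_2$. We call $v$ its *body*, $(m,r)$ its *tag*, and $\{i:y_i\text{ divides }y\}$ its *refusal set*. The successors under labels in $T$ depend only on the body, and those under $s$ only on the tag. Label $a_i$ is refused if $i$ is in the refusal set, and otherwise leads to $1$.

The monomials with $\deg v\le1$, $m\le1$, $r\le2$ and $\deg y\le4$ form a finite set closed under transitions. So $z$ generates an FSM, which we denote by $M_P$.

The idea is as follows. Label $s$ turns atoms $z$ into tokens of the program. In a simulated step, a token that stays emits $z$ and a token that moves emits $h$. A faithful step with $n+1$ tokens therefore has tag $(n,1)$. If this tag can be recognized up to bisimilarity, then so can an accepting computation on $n+1$ tokens. That computation in turn makes the tag $(n+1,1)$ recognizable. The chain breaks at the first input that is not accepted, and from there on the jumps hide the number of copies.

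A *start body* is a monomial in $p_0,\bar p_0,\bot$. A body of positive degree *encodes* the configuration $(q,\nu)$ if erasing its bars gives $\prod_l[q,l]^{\nu_l}$. A successor under a label in $T$ is *exact* if its tag has $r=1$.

**Lemma 3.2.**

*(i) The $s$-successors of a monomial with tag $(m,r)$ have start bodies and tag $(0,0)$. A start body $w$ occurs among them with refusal set $S$ if and only if*
$$\deg w\le m\quad\text{and}\quad\big(w\ne p_0^m\ \text{ or }\ |S|\le r\big).$$

*(ii) For $t\in T$, every $t$-successor of a body $v$ has the form $wz^mh^r$, where $w$ is a body and $m\le\deg w\le\deg v$. If $r\le1$, then $\deg w=\deg v$, $m=\deg v-r$, and $\bot$ does not divide $v$. Conversely, $wz^mh^{2\deg v}$ is a $t$-successor of $v$ whenever $m\le\deg w\le\deg v$.*

*(iii) Let $v$ encode $\gamma$. Then $v$ has an exact $t$-successor if and only if $t$ is enabled at $\gamma$ and, in case $t$ is accepting, $v$ has no bars. The body of each exact successor encodes the result of applying $t$ to $\gamma$, and has as many bars as $v$.*

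*Proof.* (i) Each $z$ produces at most one place, so $\deg w\le m$. If $w\ne p_0^m$, some $z$ uses the second part of (R3) and can supply any refusal set. If $w=p_0^m$, refusals come only from the $r$ atoms $h$, each of which supplies at most one, freely chosen.

(ii) Each place produces at most one place, and produces $z$ only together with a place. A jump contributes $h^2$. So if $r\le1$, every place uses (R5), and exactly $r$ of them emit $h$. For the converse, let every place jump.

(iii) In an exact step every place uses (R5). This is possible precisely when the control state is the source of $t$, no register in $Z$ is occupied, and there are no bars if $t$ is accepting. Exactly one place moves from register $i$ to register $j$. Rule (R5) preserves bars. ∎

**Lemma 3.3.** *If $P$ accepts every integer in $[1;n]$, then $z^n\not\sim z^{n+1}$.*

*Proof.* Call a set of monomials *invariant* if it is a union of bisimilarity classes. We show by induction on $n\ge0$ that, under the hypothesis, there is an invariant set $A_n$ with this property:

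$(*)$ A monomial with a start body $w$ of degree at most $n$ lies in $A_n$ if and only if $w=p_0^n$.

For $A_0$ take all monomials. Suppose that $A_n$ is given. For $S\subseteq\{1,2\}$, let $B_n^S$ consist of the monomials with an $s$-successor that lies in $A_n$ and refuses $a_i$ for all $i\in S$. This set is invariant. We claim that a monomial $u$ with tag $(m,r)$ satisfies
$$u\in B_n^S\iff m>n\ \text{ or }\ \big(m=n\text{ and }r\ge|S|\big). \tag{3.1}$$
If $m>n$, Lemma 3.2(i) provides a successor with body $p_0^n$ and refusal set $\{1,2\}$. If $m\le n$, every successor has a start body of degree at most $n$, so by $(*)$ the required body is $p_0^n$. This forces $m=n$. By Lemma 3.2(i), the required refusals are then available exactly when $r\ge|S|$. This proves (3.1).

By (3.1), the invariant set $B_n^{\{1\}}$ contains $z^{n+1}$ but not $z^n$, which is the conclusion for $n$. Also by (3.1), the monomials with tag $(n,1)$ form the invariant set $B_n^{\{1\}}\setminus B_n^{\{1,2\}}$.

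Now suppose that $P$ also accepts $n+1$. Let $A_{n+1}$ consist of the monomials from which there is a nonempty sequence of transitions such that all labels are in $T$, the last label is accepting, and every target has tag $(n,1)$. By the previous paragraph, $A_{n+1}$ is invariant.

By Lemma 3.2(ii) and (iii), an accepting computation from $\gamma_{n+1}$ gives such a sequence from any monomial with body $p_0^{n+1}$. Conversely, suppose that such a sequence begins at a start body $w$. Its first step is exact, so $\deg w=n+1$ and $\bot$ does not divide $w$. Thus $w$ encodes $\gamma_{n+1}$. All steps are exact, so they preserve the number of bars, and the last step requires that number to be zero. Hence $w=p_0^{n+1}$, and $(*)$ holds for $n+1$. ∎

**Lemma 3.4.** *If $P$ does not accept $K\ge1$, then $z^K\sim z^{K+1}$.*

*Proof.* Call a body *saturated* if it has degree greater than $K$ or equals $\bot^K$. Write $v\equiv v'$ if one of the following holds:

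- $v=v'$;
- both bodies are saturated;
- both encode the same configuration, and it is reachable from $\gamma_K$.

Write $(m,r)\approx(m',r')$ if $m,m'\ge K$, or if $m=m'$ and $\min\{r,2\}=\min\{r',2\}$.

Let $R$ relate two monomials when their bodies are related by $\equiv$, their tags are related by $\approx$, and their refusal sets are equal. Then $R$ is symmetric and contains $(z^K,z^{K+1})$. We show that it is a bisimulation. Let $(u,u')\in R$.

*Labels $a_1,a_2$.* Either both monomials refuse the label or both move to $1$.

*Label $s$.* Let the tags be $(m,r)$ and $(m',r')$. If $m=m'$ and $\min\{r,2\}=\min\{r',2\}$, then by Lemma 3.2(i) the same pairs of body and refusal set occur on both sides. Otherwise $m,m'\ge K$. Given a successor of $u$ with body $w$ and refusal set $S$, put
$$w'=\begin{cases}\bot^K&\text{if }\deg w>K,\\ \bar p_0^{\,K}&\text{if }w=p_0^K,\\ w&\text{otherwise.}\end{cases}$$
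Then $w'\equiv w$ and $\deg w'\le K\le m'$. Since $w'\ne p_0^K$, we also have $w'\ne p_0^{m'}$. By Lemma 3.2(i), $u'$ has a successor with body $w'$ and refusal set $S$. The two successors are related by $R$.

*Label $t\in T$.* Let the bodies be $v$ and $v'$. If $v=v'$, the successors coincide. Otherwise both bodies have degree at least $K$. Consider a successor $wz^mh^r$ of $v$.

*Case 1: $r=1$ and $\deg v=K$.* By Lemma 3.2(ii), $v\ne\bot^K$, so $v$ is not saturated. Hence $v$ and $v'$ encode the same configuration $\gamma$, reachable from $\gamma_K$. By Lemma 3.2(iii), $t$ is enabled at $\gamma$. As $K$ is not accepted, $t$ is not accepting. Therefore $v'$ also has an exact $t$-successor. The two successors have tag $(K-1,1)$, and their bodies encode the same reachable configuration.

*Case 2: all other successors.* Either $r\ge2$, or $r\le1$ and $m=\deg v-r\ge K$. Put $m^*=\min\{m,K\}$. In both situations,
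$$(m,r)\approx(m^*,\,2\deg v').$$
Let $w'=w$ if $\deg w\le K$, and let $w'=\bot^K$ otherwise. Then $w'\equiv w$ and $m^*\le\deg w'\le K\le\deg v'$. By Lemma 3.2(ii), $w'z^{m^*}h^{2\deg v'}$ is a $t$-successor of $v'$, and it is related to $wz^mh^r$. ∎

Lemmas 3.3 and 3.4, together with (2.1), determine the index of $M_P$.

**Theorem 3.5.** *For every counter program $P$, the FSM $M_P$ has no critical states and satisfies $\iota(M_P)=\kappa(P)$.*

### 3.3. Reduction to one label

To remove labels, we let each copy announce the label it uses, by offering a deadlock after a corresponding delay. A step with conflicting announcements may lead anywhere.

**Lemma 3.6.** *Let $M$ have one initial state $x^0$, no critical states and at least two labels. One can compute an FSM $M^\circ$ with one initial state, one label and no critical states such that $\iota(M^\circ)<\infty$ if and only if $\iota(M)<\infty$.*

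*Proof.* Write $\Sigma=[1;g]$. Take as atoms the states of $M$, *announcements* $d_1,\dots,d_g$ and *clocks* $e_0,\dots,e_g$. Omitting the single label, define
$$\Delta(x)=\{x'd_\sigma:\sigma\in\Sigma,\ x'\in\delta(x,\sigma)\}\ \cup\ \Big\{x'\prod_{\sigma\in D}d_\sigma:x'\in X,\ D\subseteq\Sigma,\ |D|\ge2\Big\},$$
$$\Delta(d_\sigma)=\{1,e_\sigma\},\qquad\Delta(e_j)=\{e_{j-1}\}\ \ (j\ge1),\qquad\Delta(e_0)=\varnothing.$$
A monomial reachable from $x^0$ contains one state and at most $g$ announcements. Each step creates at most $g$ clocks, and a run ends within $g$ steps of creating its first clock. So $x^0$ generates an FSM $M^\circ$.

The *type* of a monomial is $(u,D,\ell)$. Here $u$ is its factor over $X$, $D$ is the set of indices of its announcements, and $\ell$ is its least clock index, or $\infty$ if it has no clock. We consider only monomials with $\deg u\ge1$. If $\ell=0$, there are no successors. Otherwise the types of the successors are exactly the triples $(u^+,D^+,\ell^+)$ such that
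$$\ell^+\in\{\ell-1\}\cup\{\min\{\ell-1,\sigma\}:\sigma\in D\}$$
and one of the following holds:

(a) $D^+=\{\sigma\}$ for some $\sigma$, and $u^+$ is a $\sigma$-successor of $u$ in $M$;

(b) $|D^+|\ge2$, and $u^+$ is any monomial over $X$ of the same degree as $u$.

In particular, $\ell$ is the supremum of the lengths of runs. When $\ell=\infty$, the set $D$ consists of the finite values of $\ell^+$. So bisimilar monomials have the same $\ell$, and also the same $D$ if $\ell=\infty$.

Suppose that $(M^\circ)^k\cong(M^\circ)^{k+1}$. Relate $u$ and $u'$ if some monomials of types $(u,D,\infty)$ and $(u',D,\infty)$ are bisimilar. A $\sigma$-transition from $u$ to $u^+$ in $M$ yields a successor of type $(u^+,\{\sigma\},\infty)$. A matching successor has the same last two entries, so it comes from a $\sigma$-transition of $u'$. The relation is therefore a bisimulation for $M$, and $M^k\cong M^{k+1}$.

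Conversely, suppose that $\iota(M)<\infty$. Take $K$ from Proposition 2.7(iv) and put $L=K|X|$. A monomial over $X$ of degree $L$ has an exponent at least $K$, and one of degree $L+1$ has an exponent at least $K+1$. So, in $M$, every monomial of either degree is bisimilar to one of the other degree.

Relate monomials of types $(u,D,\ell)$ and $(u',D,\ell)$ when $\deg u=L$, $\deg u'=L+1$, and $u\sim u'$ in $M$. Steps of kind (a) can be matched because $u\sim u'$. Steps of kind (b) can be matched by the previous paragraph. The same values $\ell^+$ are available on both sides. The relation is thus a bisimulation, and it relates $(x^0)^L$ to $(x^0)^{L+1}$. Hence $\iota(M^\circ)\le L$. ∎

The main result of the paper follows.

**Theorem 3.7.** *Deciding whether an FSM has finite replication index is $\Sigma^0_1$-complete. It remains so on each of these classes:*

*(a) FSMs with one initial state, one label and no critical states;*

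*(b) FSMs with one initial state in which no state refuses any label.*

*On neither class is there a computable function $f$ such that $\iota(M)\le f(M)$ whenever $\iota(M)$ is finite.*

*Proof.* For each $k$, the condition $M^k\cong M^{k+1}$ is decidable, so the problem is in $\Sigma^0_1$. Halting of two-counter machines started with empty counters is $\Sigma^0_1$-complete [11]. Lemma 3.1, Theorem 3.5 and Lemma 3.6 reduce it to the problem on class (a).

For class (b), add to the table of Subsection 3.2 a critical atom $c$, with $\Delta(c,\sigma)=\{1\}$ for all $\sigma$. Replace (R1) by $\Delta(y_i,a_i)=\{c\}$. No label is now refused, and the only new reachable monomials are bounded powers of $c$. In Lemma 3.3, read "refuses $a_i$" as "has a critical $a_i$-successor". In Lemma 3.4, define $R$ as before on monomials without $c$, and add the pairs $(c^j,c^{j'})$ with $j,j'\ge1$. Under $a_i$, related monomials then move either both to $1$ or to one of these pairs, and the added pairs move to $(1,1)$ under every label. The rest of both proofs is unchanged, so the index is again $\kappa(P)$.

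Finally, given $f$, one could decide finiteness by testing $M^k\cong M^{k+1}$ for all $k\le f(M)$. ∎

An FSM of class (a) is a finite rooted directed graph, and its powers are the accessible parts of its direct powers. Its powers have bisimulation quotients of bounded size exactly when Proposition 2.7(iii) holds, because there are finitely many graphs of each size. We obtain:

**Corollary 3.8.** *For a finite rooted directed graph, it is undecidable whether two distinct direct powers are bisimilar. It is also undecidable whether the accessible parts of its direct powers have bisimulation quotients of bounded size.*

## 4. Model reduction via ready simulation

We now weaken the equivalence while keeping criticality and enabled labels visible. The *profile* $F(u)$ of a state or monomial is the set of labels it refuses, together with a symbol $\dagger$ if it is critical. Thus $F(uv)=F(u)\cup F(v)$.

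A *ready simulation* [5] relates only states with equal profiles, and matches each transition of the first state by an equally labeled transition of the second, with related targets. Let $\preceq$ be the largest ready simulation. Write $M_1\preceq M_2$ if every initial state of $M_1$ is below some initial state of $M_2$. The preorder $\preceq$ is preserved by multiplication and by parallel composition.

Two copies may follow the same run, so $x\preceq x^2$ for every state $x$. Hence $M^k\preceq M^{k+1}$, and
$$u\preceq u'\quad\text{whenever $u$ divides $u'$ and has the same support.} \tag{4.1}$$
Let $\iota_{\rm rs}(M)$ be the least $k\ge1$ with $M^{k+1}\preceq M^k$, or $\infty$ if there is none. Then $\iota_{\rm rs}(M)\le k$ if and only if $M^l\preceq M^k$ for all $l$. Proposition 2.3 holds with $\iota_{\rm rs}$ in place of $\iota$ and with ready simulation in both directions in place of $\cong$.

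Define an FSM $\widehat M$ on the nonempty subsets of $X$, restricted to its accessible part. Its initial states are the nonempty subsets of $X^0$, and a set is critical if it meets $C$. There is a $\sigma$-transition from $U$ to $U'$ when $U'\subseteq\bigcup_{x\in U}\delta(x,\sigma)$ and $\delta(x,\sigma)$ meets $U'$ for every $x\in U$. Note that $F(U)=\bigcup_{x\in U}F(x)$.

**Lemma 4.1.** *$\iota_{\rm rs}(M)\le k$ if and only if $\widehat M\preceq M^k$.*

*Proof.* Relating each tuple to its support shows that $M^l\preceq\widehat M$ for all $l$. This proves sufficiency.

Assume now that $M^l\preceq M^k$ for all $l$. Put $\pi_U=\prod_{x\in U}x$, and relate $U$ to a state $v$ of $M^k$ if $\pi_U^j\preceq v$ for every $j\ge1$. Related states have equal profiles.

Let $U$ be related to $v$, and consider a $\sigma$-transition from $U$ to $U'$. In $\pi_U^{j|X|}$, distribute the copies of each $x$ over $\delta(x,\sigma)\cap U'$, sending at least $j$ to each element. This gives a successor with support $U'$ that is divisible by $\pi_{U'}^j$. By (4.1), $\pi_{U'}^j\preceq v_j$ for some $\sigma$-successor $v_j$ of $v$. Some successor $v'$ equals $v_j$ for infinitely many $j$. By (4.1) again, $U'$ is related to $v'$. So the relation is a ready simulation.

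If $U\subseteq X^0$, each $\pi_U^j$ represents an initial state of a power of $M$, and so is below an initial state of $M^k$. The same argument relates $U$ to one such state. ∎

We use a known result on *population games*. Such a game is given by a complete nondeterministic automaton with one initial state and a target state. Initially, $k$ tokens lie on the initial state. In each round, Controller chooses a letter, and the opponent moves every token along a transition with that letter. Controller wins if all tokens are on the target at the same time.

**Theorem 4.2** ([4, Theorem 2.5]). *Whether Controller wins a population game for every $k\ge1$ is decidable in time exponential in the size of the automaton.*

**Theorem 4.3.** *The value $\iota_{\rm rs}(M)$, finite or infinite, is computable for every FSM $M$. Its finiteness is decidable in doubly exponential time.*

*Proof.* Let $W$ be the largest set of pairs $(U,x)$, with $U$ a state of $\widehat M$ and $x\in X$, satisfying two conditions:

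- $F(x)\subseteq F(U)$;
- for every $\sigma$-transition from $U$ to $U'$, there is $x'\in\delta(x,\sigma)$ with $(U',x')\in W$.

It is computed in exponential time by deleting offending pairs. The pairs with $x\in U$ form a set satisfying both conditions. So do the pairs for which $x$ is an entry of some tuple $v$ with $U\preceq v$. Hence $W$ contains both kinds of pairs.

Build an automaton whose states are the pairs in $W$, an initial state, a target and an absorbing sink. It has three kinds of letters.

1. An initial state $U$ of $\widehat M$ leads from the initial state to each $(U,x)\in W$ with $x\in X^0$.
2. A letter $(\sigma,U')$ leads from $(U,x)$ to each $(U',x')\in W$ with $x'\in\delta(x,\sigma)$, provided $U'$ is a $\sigma$-successor of $U$.
3. A letter $\varphi\in\Sigma\cup\{\dagger\}$ leads from $(U,x)$ to the target if $\varphi\in F(U)\setminus F(x)$.

Whenever these rules give no successor, the letter leads to the sink. By the properties of $W$, this does not happen while letters of the first two kinds follow a run of $\widehat M$.

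Controller cannot win once a token is in the sink. To win, Controller must therefore follow a run of $\widehat M$, which the opponent answers with a run of $M^k$, and then play a letter of the third kind. At a position $(U,v)$, some letter of that kind wins exactly when $F(v)\ne F(U)$.

If $\widehat M\preceq M^k$, the opponent can maintain $U\preceq v$. These moves stay within $W$, and Controller never wins. Conversely, suppose that Controller has no winning strategy. The positions $(U,v)$ from which Controller has none then form a ready simulation, which relates every initial $U$ to an initial $v$.

By Lemma 4.1, Controller wins with $k$ tokens exactly when $\iota_{\rm rs}(M)>k$. The automaton has exponential size, so Theorem 4.2 decides in doubly exponential time whether $\iota_{\rm rs}(M)=\infty$. If the value is finite, it is found by testing $k=1,2,\dots$. ∎

## 5. An application to the galactose network

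The model of galactose transport in [13, Section 5] contains two isomorphic components, GalP and MglB. One of them is discarded there before critical observability is checked. We verify that this particular reduction also preserves bisimilarity.

Identify the states $0,1,2,3$ of GalP with the bit pairs $00,10,01,11$. Labels $\mathrm c$ and $\bar{\mathrm c}$ set and clear the first bit, while $\mathrm g$ and $\bar{\mathrm g}$ set and clear the second. The initial states are $00$ and $10$, and the only noncritical state is $11$.

Map each state of $\mathrm{GalP}^2$ to the bitwise conjunction of its two entries. This map commutes with all four labels and sends the initial pairs onto $\{00,10\}$. Its value is $11$ exactly when the pair is noncritical. Its graph is therefore a bisimulation, and $\iota(\mathrm{GalP})=1$. By Proposition 2.3, the reduced network is bisimilar to the original one.

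## 6. Discussion

The number of duplicates that a network must keep depends sharply on what is to be preserved. It is one for critical observability [13], computable for ready simulation equivalence, and not computably bounded for bisimilarity. The last statement concerns cutoffs valid for networks of all sizes. For one given network, the numbers $\min\{n_j,\iota(M_j)\}$ can still be found by finitely many bisimilarity tests.

Masopust [9] proved that critical observability of networks is PSPACE-complete. That work concerns the verification of a given network, not the stabilization of powers.

Parameterized verification is undecidable in general [2]. Comparing networks of different sizes by a bisimulation goes back to Browne, Clarke and Grumberg [6]. Network invariants and their existence are studied in [14, 1]. The questions closest to ours are those of Balarin and Sangiovanni-Vincentelli [3], who ask when an instance of fixed size is an invariant, and of Nazari and Thistle [12], who give conditions under which rings fall into finitely many equivalence classes. We know of no earlier undecidability result on bisimulation cutoffs for plain synchronous powers, which have no neighbor relation, leader or message passing.

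The closest work on the same products is on population control [4] and explorability [7]. In those games only one player moves the tokens, whereas in a bisimulation game both do. Section 4 rests on the decision procedure of [4]. Using that procedure as a black box on an exponentially larger automaton is an idea from [7].

The barred places adapt an idea of Jančar [8] for Petri nets. He compares two simulations of a counter machine that differ only at the final instruction, and lets any unfaithful step erase the difference. Two further difficulties arise here. Independent copies cannot be made to move exactly one token, and a finite index requires *all* reachable states, including those of unfaithful runs, to fall into finitely many classes. The recursive tags resolve both: the test for a faithful step on $n+1$ tokens is supplied by the accepting computations on fewer tokens, and it disappears after the first input that is not accepted.

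The properties $A_n$ in Lemma 3.3 use a number of nested negations that grows with $n$. Our proof therefore leaves open whether the index is computable for $d$-nested simulation equivalence, for a fixed $d\ge2$.
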